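# AUC and the Spectral Norm: Optimal Exponents for Matrix Factorisation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matrix factorisations for implicit feedback are often trained to maximise the Area Under the ROC Curve (AUC). Their Rademacher complexity has been claimed to be at most linear in the normalised spectral norm $\sigma$ of the centred ratings, whatever the number $k$ of factors. We disprove this claim and determine what holds instead, in the worst case over ratings and with uniform item weights. For $k\ge3$, the best AUC of a rank-$k$ factorisation exceeds $1/2$ by $O(k^2\sigma^{2/k})$, and we construct arbitrarily sparse ratings on which the excess is $\Omega(k^{-1/2}\sigma^{2/k})$. For norm-bounded factors and $k\ge 3$ we find the complexity of the worst symmetric Lipschitz loss up to absolute constants. The best such bound that is free of $k$ has order $1/\ln(1/\sigma)$. For the sigmoid loss, with fixed rank and a fixed norm bound that is not too small, the optimal exponent of $\sigma$ is $\min\{1,6/(k+2)\}$, up to a logarithm at $k=4$. For the logistic loss the complexity does not vanish with $\sigma$ at all.

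## 1 Introduction

An implicit recommendation system observes which of $n$ items are relevant to each of $m$ users and produces one ranking per user. In matrix factorisation, user $i$ gives item $j$ the score $u_i^Tv_j$, where $u_i,v_j\in\mathbb R^k$. The AUC is the probability that a relevant item outscores an irrelevant one. Dhanjal, Clémençon and Gaudel [1] maximise it by means of surrogate losses and a Frobenius penalty. Their analysis rests on one statistic of the data, the spectral norm of the ratings after each row has been centred and rescaled. We call its normalised value $\sigma$. Theorem 3.7 of [1] states that a $B$-Lipschitz loss has empirical Rademacher complexity at most $2Br\sigma$, where $r$ bounds the size of the factors. The authors point out that this is independent of $k$.

Here we ask how much ranking signal a small spectral norm can conceal. The answer contradicts that theorem and depends strongly on $k$. Call a loss $L$ *symmetric* if $L(x)+L(-x)$ is constant. The table gives the order of the largest complexity over all ratings with $\sigma\le\varepsilon\le1/e$.

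| Loss | Conditions | Worst-case complexity |
|---|---|---|
| indicator | no norm bound, $k=1$ | $\varepsilon$ |
| indicator | no norm bound, $k=2$ | $\varepsilon\ln(1/\varepsilon)$ |
| indicator | no norm bound, $k\ge3$ | $\varepsilon^{2/k}$, up to powers of $k$ |
| worst symmetric $B$-Lipschitz | $k\ge3$ | $Br\varepsilon^{2/\kappa}/\kappa$, where $\kappa=\min\{k,\ln(1/\varepsilon)\}$ |
| sigmoid with parameter $\beta$ | $k$ and $\beta r\ge2$ fixed | $\varepsilon^{\min\{1,6/(k+2)\}}$, up to a logarithm at $k=4$ |
| logistic, square, square hinge | $r>0$ fixed | bounded away from zero |

For the indicator, the complexity is exactly twice the excess of the best AUC over $1/2$. The lower bounds that are not essentially linear in $\varepsilon$ come, for symmetric losses, from one example in which the probability of a rating is periodic in the score. We also show that the exponent $2/k$ governs two practical quantities. One is the AUC discarded when the penalty of [1] forces the solution for a convex loss to zero. The other is the gap between observed and complete-data AUC when the complete data are dense and ratings are missing in an arbitrary way.

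Section 2 sets up the problem and builds the example. Section 3 proves the upper bounds, matches them and derives the consequences. Earlier work is discussed in Section 4, and Section 5 concludes.

**Notation.** The spectral, Frobenius and trace norms are $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$. For an $m\times n$ matrix, dividing them by $\sqrt{mn}$ gives $\|\cdot\|_{\rm op}$, $\|\cdot\|_{\rm rms}$ and $\|\cdot\|_{\rm tr}$. We put $\langle A,F\rangle=\frac1{mn}\sum_{ij}A_{ij}F_{ij}$. Factor matrices $U,V$ have rows $u_i,v_j$, and $r(U,V)=\|U\|_F\|V\|_F/\sqrt{mn}$. We use the standard inequalities
$$|\langle A,F\rangle|\le\|A\|_{\rm op}\|F\|_{\rm tr},\qquad \|F\|_{\rm tr}\le\sqrt{\operatorname{rank}F}\,\|F\|_{\rm rms},\qquad \|UV^T\|_{\rm tr}\le r(U,V).\tag{1}$$
Functions act on matrices entrywise, and $\operatorname{sign}0=0$. The positive constants $c,C$ are absolute, while $C_k$ depends only on $k$. Their values may change between occurrences.

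## 2 Maximising AUC under a Spectral Constraint

Let $X\in\{0,1\}^{m\times n}$ be a rating matrix with no constant row. User $i$ has relevant items $\omega_i$, remaining items $\bar\omega_i$ and density $\theta_i=|\omega_i|/n$. Define
$$A_{ij}=\frac{X_{ij}-\theta_i}{\theta_i(1-\theta_i)},\qquad \sigma(X)=\|A\|_{\rm op}.$$
Row $i$ of $A$ equals $1/\theta_i$ on $\omega_i$ and $-1/(1-\theta_i)$ on $\bar\omega_i$, so it sums to zero. In the notation of [1], $A=n(\mathbf E-\bar{\mathbf E})^T$.

For $h:\mathbb R\to\mathbb R$ and factors $U,V$, write
$$G_i(h)=\frac1{|\omega_i||\bar\omega_i|}\sum_{p\in\omega_i}\sum_{q\in\bar\omega_i}h\big(u_i^T(v_p-v_q)\big),\qquad G(h)=\frac1m\sum_{i=1}^mG_i(h).$$
With ties counted as one half, $\mathrm{AUC}_X(U,V)=\frac12+\frac12G(\operatorname{sign})$. The empirical Rademacher complexity of [1] is
$$\hat R_X(L,k,r)=2\,\mathbb E_\nu\sup_{U,V}\frac1m\sum_{i=1}^m\nu_iG_i(L).$$
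Here the $\nu_i$ are independent uniform signs, and the supremum is over factors with $k$ columns and $r(U,V)\le r$. Separate bounds $\|U\|_F\le R_U$ and $\|V\|_F\le R_V$ give the same scores when $r=R_UR_V/\sqrt{mn}$. Theorem 3.7 of [1] therefore asserts, for $B$-Lipschitz $L$, that
$$\hat R_X(L,k,r)\le 2Br\,\sigma(X).\tag{2}$$

### 2.1 Symmetric Losses

A symmetric loss has the form $L(0)-h$ with $h$ odd. The indicator loss has $h=\frac12\operatorname{sign}$, and the sigmoid loss $-1/(1+e^{-\beta x})$ has $h(x)=\frac12\tanh(\beta x/2)$. The first lemma shows why symmetry matters.

**Lemma 2.1.** *For every $X$, $k\ge1$, $r>0$ and loss $L$,*
$$\hat R_X(L,k,r)\ge\tfrac14|L(2r)+L(-2r)-2L(0)|.$$
*If $L=L(0)-h$ with $h$ odd, then $\hat R_X(L,k,r)=2\sup_{U,V}G(h)$, and this also holds for $r=\infty$.*

*Proof.* Put $\gamma=\frac14(L(2r)+L(-2r)-2L(0))$ and use a single coordinate. Given $\nu$, let $u_i=r$ if $\nu_i\gamma>0$ and $u_i=0$ otherwise. Let the $v_j$ be independent uniform signs. The mean of $G_i(L)$ is $L(0)+\gamma$ in the first case and $L(0)$ in the second. A supremum is at least a mean, so averaging over $\nu$ gives $\hat R_X\ge|\gamma|$.

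For the second statement, the constant $L(0)$ contributes zero in expectation. Changing the sign of $u_i$ changes the sign of $G_i(h)$ and preserves the norms, so the signs $\nu_i$ can be absorbed into $U$. ∎

For the logistic, square and square hinge losses, this lower bound is positive and independent of $X$. Now delete the constant row of a Sylvester–Hadamard matrix of order $n$ and replace $-1$ by $0$. The resulting ratings have $\sigma=2/\sqrt{n-1}$, so (2) is false for the logistic loss. The proof in [1] applies the contraction inequality as though each $\nu_i$ multiplied one loss term, whereas it multiplies an average of many.

Symmetric losses escape this objection because $G(h)$ is then linear in $A$.

**Lemma 2.2.** *If $h$ is odd, then $G(h)=\frac1n\sum_{q=1}^n\langle A,H^q\rangle$, where $H^q_{ij}=h(u_i^T(v_j-v_q))$.*

*Proof.* Let $F=\frac1n\sum_qH^q$. By oddness, each row of $F$ sums to zero, and the pairs with both items in $\omega_i$ cancel. Hence
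$$G_i(h)=\frac{n}{|\omega_i||\bar\omega_i|}\sum_jX_{ij}F_{ij}=\frac{\sum_j(X_{ij}-\theta_i)F_{ij}}{n\theta_i(1-\theta_i)}=\frac1n\sum_jA_{ij}F_{ij}.\qquad∎$$

### 2.2 Periodic Ratings

Our examples are sampled from kernels. Let $u,v$ be independent random vectors in $\mathbb R^k$ with finite second moments, and let $v'$ be an independent copy of $v$. Let $a(u,v)\in[-1,1]$ be measurable, with $\mathbb E_v\,a(u,v)=0$ for every $u$. Denote by $\|a\|$ the norm of the associated integral operator between the $L^2$ spaces of $v$ and $u$.

Fix $\theta\in(0,1/2]$. Draw $n$ independent copies of $u$ and $n$ of $v$. Given these, draw the ratings independently with
$$\mathbb P(X_{ij}=1)=\theta+\theta(1-\theta)\,a(u_i,v_j).\tag{3}$$

**Lemma 2.3.** *Let $h$ be bounded, measurable and odd. As $n\to\infty$, the following hold in probability:*
$$\max_i|\theta_i-\theta|\to0,\qquad \sigma(X)\le\|a\|+o(1),\qquad r(U,V)^2\to\mathbb E\|u\|^2\,\mathbb E\|v\|^2,$$
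$$G(h)\to\mathbb E\big[a(u,v)\,h(u^T(v-v'))\big].$$

*Proof.* Given $u_i$, the entries of row $i$ are independent Bernoulli variables with mean $\theta$. Hoeffding's inequality and a union bound give the first claim. Consequently $A$ differs uniformly by $o(1)$ from the bounded matrix $A'_{ij}=(X_{ij}-\theta)/(\theta(1-\theta))$. The third claim is the law of large numbers.

Fix $l\ge2$. The quantity $n^{-2l}\operatorname{tr}(A'A'^T)^l$ is at least $\|A'\|_{\rm op}^{2l}$. It is an average of bounded terms, each indexed by $l$ users and $l$ items. Terms with disjoint indices are independent, so its variance is $O(1/n)$. Terms without repeated indices have mean $\sum_ts_t^{2l}$, where the $s_t$ are the singular values of the operator. Since $\sum_ts_t^2=\mathbb Ea^2\le1$, this mean is at most $\|a\|^{2l-2}$. Taking $l$ large proves the second claim. The same variance argument, applied to the triple average in Lemma 2.2, proves the last. ∎

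We now choose the kernel. Fix $M\ge1$ and $\mu\in(0,1]$. Let $u$ have law $N(0,MI_k)$ with probability $\mu$ and be zero otherwise. Let $v$ have law $N(0,MI_k)$ with probability $1/2$ and be zero otherwise. Take
$$a(u,v)=\sin(u^Tv).$$
Oscillation makes the spectral norm small. The zero items form a large block in the middle of each ranking, and items just above this block are more often relevant than items just below it.

**Theorem 2.1.** *With probability tending to one, these periodic ratings and their factors satisfy*
$$\sigma(X)\le\tfrac34\sqrt\mu\,M^{-k/2},\qquad r(U,V)\le\sqrt\mu\,kM,$$
$$G(\sin)\ge c\mu,\qquad \min\{G(\tanh),G(\operatorname{sign})\}\ge\frac{c\mu}{M\sqrt k}.$$

*Proof.* We evaluate the limits in Lemma 2.3. The limit of $r(U,V)$ is $\sqrt{\mu/2}\,kM$.

Let $\varphi\le(2\pi M)^{-k/2}$ be the Gaussian density, and let $f,g$ be real functions with $\mathbb Ef(u)^2=\mathbb Eg(v)^2=1$. Then $\int f^2\varphi\le1/\mu$ and $\int g^2\varphi\le2$. Plancherel's theorem gives
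$$|\mathbb Ef(u)g(v)\sin(u^Tv)|\le\frac\mu2(2\pi)^{k/2}\|f\varphi\|_{L^2(\mathbb R^k)}\|g\varphi\|_{L^2(\mathbb R^k)}\le\sqrt{\mu/2}\,M^{-k/2}.$$
This proves the bound on $\sigma(X)$.

Now condition on $u\ne0$. Put $\tau^2=M\|u\|^2$ and let $t,t'$ be independent $N(0,\tau^2)$ variables. The conditional value of the limit of $G(h)$ is
$$\tfrac14\mathbb E[\sin t\;h(t)]+\tfrac14\mathbb E[\sin t\;h(t-t')].\tag{4}$$
For $h(x)=\sin\xi x$ with $\xi>0$, this equals
$$\tfrac18\big(1+e^{-\tau^2\xi^2/2}\big)\,e^{-\tau^2(1-\xi)^2/2}\,\big(1-e^{-2\tau^2\xi}\big).$$
It is always nonnegative. It is at least $1/40$ when $\tau\ge1/2$ and $1\le\xi\le1+1/\tau$.

For $b\ge1$ we have the sine transform
$$\tanh bx=\int_0^\infty\frac{\sin\xi x}{b\sinh(\pi\xi/2b)}\,d\xi .$$
The weight is positive, and on $[1,3]$ it is at least $1/\sinh(3\pi/2)$. Fubini's theorem applies because $|\sin\xi x|\le\xi|x|$. So for $\tau\ge1/2$ and $h(x)=\tanh bx$, the value (4) is at least $c/\tau$. Letting $b\to\infty$ gives the same bound for $\operatorname{sign}$.

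Finally, $\mathbb P(1/4\le\chi^2_k/k\le4)$ is bounded below uniformly in $k$. Thus $M\sqrt k/2\le\tau\le2M\sqrt k$ with probability at least $c\mu$, and averaging over $u$ completes the proof. ∎

The constants do not depend on $\theta$. All the lower bounds below therefore hold with ratings as sparse as desired.

## 3 Complexity and Generalisation

We now show that periodic ratings are essentially the worst case. The entries of $A$ are large when the data are sparse, so approximating $H^q$ in mean is not enough. The following observation deals with this.

Call a matrix *one-sided* if, in each row, either all entries are at least $-2$ or all are at most $2$. The matrix $A$ of any ratings is one-sided, according as $\theta_i\le1/2$ or $\theta_i>1/2$. The property is preserved by taking submatrices and by multiplying rows by numbers in $[-1,1]$.

**Lemma 3.1.** *Let $A$ be one-sided with $\|A\|_{\rm op}\le\varepsilon$. If $|F_{ij}|\le Q_{ij}$ for all $i,j$ and $Q$ has mean entry $\bar Q$, then $|\langle A,F\rangle|\le\varepsilon\|Q\|_{\rm tr}+4\bar Q$.*

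*Proof.* There are signs $s_i$ such that $|A_{ij}|\le s_iA_{ij}+4$. Changing the signs of rows preserves the spectral norm, so (1) applies. ∎

### 3.1 The Indicator Loss

We approximate a sign matrix by matrices with few distinct rows, which may abstain but never err. The tool is the *bottom-vertex triangulation* [2; 3, Section 6.5]. Take a $d$-dimensional polytope $P$ and a linear function with distinct values on its vertices. Let $b(F)$ be the lowest vertex of a face $F$. Consider the chains of faces $P_0\subset\dots\subset P_d=P$ with $\dim P_l=l$ and $b(P_l)\notin P_{l-1}$. The simplices with vertices $b(P_0),\dots,b(P_d)$ triangulate $P$.

The next lemma is an average-case form of the cutting lemma [2, 4]. We prove it by backwards analysis [5] in order to track the dependence on $k$.

**Lemma 3.2.** *Let $U,W$ have $k\ge2$ columns, suppose $S=\operatorname{sign}(UW^T)$ has no zero entry, and let $0<\delta\le1$. One can replace at most a fraction $\delta$ of the entries of $S$ by zero so that at most $2(8k^2/\delta)^{k-1}$ distinct rows remain.*

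*Proof.* Put $d=k-1$. Small perturbations do not change $S$, so assume that any $k$ of the vectors $w_1,\dots,w_n,e_1,\dots,e_k$ are linearly independent. A *vertex* is a point of the unit $\ell_1$ sphere that is orthogonal to $d$ of these vectors. No vertex is orthogonal to more than $d$. Fix a linear function with distinct values on the finitely many vertices. Perturb and rescale $U$ so that each $u_i$ is interior to one of the $2^k$ facets of the $\ell_1$ sphere and lies in no linear span of $d$ vertices.

For a set $R$ of items, the hyperplanes $w_j^\perp$ with $j\in R$ cut each facet into simple polytopes. Take their bottom-vertex triangulations. Then $u_i$ is interior to a unique simplex $\Delta_i(R)$.

Suppose that $j\in R$ and that $w_j^\perp$ contains no vertex of $\Delta_i(R)$. Deleting $j$ extends each face $P_l$ of the defining chain within its affine hull and leaves it unchanged near $b(P_l)$. A local minimum of a linear function on a convex set is global, so the lowest vertices do not change. Hence $\Delta_i(R\setminus\{j\})=\Delta_i(R)$. It follows that at most $kd\le k^2$ single deletions can change $\Delta_i(R)$.

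Let $N=\lfloor k^2/\delta\rfloor$ and draw $N+1$ items independently and uniformly. If the last hyperplane meets the interior of the simplex $\Delta_i$ defined by the first $N$, then deleting the last draw changes $\Delta_i$. By exchangeability this has probability at most $k^2/(N+1)\le\delta$. So for some $R$ with $|R|\le N$, the hyperplane $w_j^\perp$ meets the interior of $\Delta_i(R)$ for at most a fraction $\delta$ of the pairs $(i,j)$. Set those entries to zero. Row $i$ now depends only on $\Delta_i(R)$.

Within one facet, the arrangement has at most $\binom{N+k}{d}$ vertices. Each belongs to at most $2^d$ polytopes and begins $d!$ chains in each. The number of simplices is therefore at most $2^k(2(N+k))^d\le2(8k^2/\delta)^d$. ∎

Using all scales $\delta$ together gives the optimal exponent.

**Lemma 3.3.** *Let $A$ be one-sided with $\|A\|_{\rm op}\le\varepsilon$, and let $S=\operatorname{sign}(UW^T)$, where $U,W$ have $k$ columns. Then*
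$$|\langle A,S\rangle|\le\begin{cases}\varepsilon&k=1,\\ C\varepsilon\ln(1/\varepsilon)&k=2\text{ and }\varepsilon\le1/e,\\ C(k^2\varepsilon^{2/k}+\varepsilon)&k\ge3.\end{cases}$$

*Proof.* For $k=1$, the matrix $S$ has rank at most one and (1) suffices. Let $k\ge2$.

We first remove ties. Choose $g\ne0$ orthogonal to no nonzero $w_j$. Replace $u_i$ by $u_i+\xi\eta g$ and $w_j$ by $w_j+\xi'\eta^2g$, where $\xi,\xi'\in\{-1,1\}$. For small $\eta>0$, the four resulting sign matrices have no zeros and their average is $S$. We may thus assume that $S$ has no zeros.

Let $S_0=0$, and for $l\ge1$ let $S_l$ be given by Lemma 3.2 with $\delta=2^{-l}$. Put $N_l=2(8k^22^l)^{k-1}$. The matrix $S_l-S_{l-1}$ has rank at most $2N_l$ and mean squared entry at most $3\cdot2^{-l}$. For $T\ge1$, the matrix $|S-S_T|$ indicates the zeros of $S_T$, so it has rank at most $N_T$ and mean at most $2^{-T}$. Apply (1) to the differences and Lemma 3.1 to $S-S_T$:
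$$|\langle A,S\rangle|\le C\varepsilon\,(8k^2)^{(k-1)/2}\sum_{l=1}^T2^{l(k-2)/2}+4\cdot2^{-T}.$$

For $k=2$, take $T=\lceil\log_2(1/\varepsilon)\rceil$. For $k\ge3$, put $\delta_0=8k^2\varepsilon^{2/k}$. If $\delta_0>1/2$, the bound $\varepsilon+4$ from Lemma 3.1 is enough. Otherwise choose $T$ with $\delta_0\le2^{-T}<2\delta_0$. The sum is at most $C\delta_0^{-(k-2)/2}$. The first term is then at most $Ck\varepsilon^{2/k}$, and the second is at most $8\delta_0$. ∎

**Theorem 3.1.** *For $0<\varepsilon\le1/e$, let $\Gamma_k(\varepsilon)$ be the supremum of $\mathrm{AUC}_X(U,V)-\frac12$ over ratings of any size with $\sigma(X)\le\varepsilon$ and over all factors with $k$ columns. Then $\Gamma_1(\varepsilon)=\Theta(\varepsilon)$, $\Gamma_2(\varepsilon)=\Theta(\varepsilon\ln(1/\varepsilon))$, and*
$$c\,k^{-1/2}\varepsilon^{2/k}\le\Gamma_k(\varepsilon)\le C\,k^2\varepsilon^{2/k}\qquad(k\ge3).$$

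*Proof.* The upper bounds follow from Lemmas 2.2 and 3.3. For $k\ge3$, the lower bound is Theorem 2.1 with $\mu=1$ and $M=\varepsilon^{-2/k}$.

For $k=1$, apply Lemma 2.3 to uniform signs $u,v$ and $a=\varepsilon uv/2$. Then $\|a\|=\varepsilon/2$ and $G(h)\to\varepsilon h(2)/4$.

For $k=2$, let $u$ be uniform on the unit circle. Let $v$ be uniform on the circle with probability $1/2$ and zero otherwise. Put $a(u,0)=0$, and for a pair at angle $\phi\in[-\pi,\pi]$ put
$$a=\varepsilon\sum_{0\le l<\lfloor1/\varepsilon\rfloor}(-1)^l\cos((2l+1)\phi).$$
Then $|a|\le1$, and the Fourier basis shows that $\|a\|\le\varepsilon/2$. The mean of $\operatorname{sign}(u^T(v-v'))$ over $v'$ is $\frac12\operatorname{sign}\cos\phi+\frac12(1-2|\phi|/\pi)$. Hence
$$G(\operatorname{sign})\to\frac\varepsilon4\sum_{0\le l<\lfloor1/\varepsilon\rfloor}\left(\frac2{\pi(2l+1)}+\frac{4(-1)^l}{\pi^2(2l+1)^2}\right)\ge c\,\varepsilon\ln(1/\varepsilon).\qquad∎$$

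By Lemma 2.1, the worst-case complexity of the indicator loss is $2\Gamma_k(\varepsilon)$. The upper bound involves neither the size of the matrix, nor its sparsity, nor the norms of the factors.

### 3.2 Lipschitz Losses

We next keep the hypotheses of (2) and add symmetry. Two classical facts about polynomials are needed.

**Theorem 3.2** (Jackson and Bernstein, see [6]). *A $1$-Lipschitz function on $[-1,1]$ is uniformly within $C/D$ of a polynomial of degree at most $D$, for each $D\ge1$. A polynomial of degree at most $D$ that is bounded by one on $[-1,1]$ is bounded by $(1+\sqrt2)^D$ on the complex unit circle, and hence so is each of its coefficients.*

**Theorem 3.3.** *Let $k\ge3$, $0<\varepsilon\le1/e$, $B,r>0$ and $\kappa=\min\{k,\ln(1/\varepsilon)\}$. Taking the supremum over symmetric $B$-Lipschitz losses $L$ and ratings with $\sigma(X)\le\varepsilon$,*
$$c\,Br\,\frac{\varepsilon^{2/\kappa}}\kappa\le\sup_{L,X}\hat R_X(L,k,r)\le C\,Br\,\frac{\varepsilon^{2/\kappa}}\kappa .$$

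*Proof.* For the lower bound, use Theorem 2.1 in dimension $k'=\lfloor\kappa\rfloor$, with $\mu=1$ and $M=\varepsilon^{-2/k'}$. Put $\xi=k'M/r$, divide $U$ by $\xi$, and take $h(x)=(B/\xi)\sin\xi x$. Then $r(U,V)\le r$ and $G(h)\ge cBr\varepsilon^{2/k'}/k'$. If $k'\ne\kappa$, then $k'\ge\frac12\ln(1/\varepsilon)$, so $\varepsilon^{2/k'}\ge e^{-4}$. In either case Lemma 2.1 gives the claim.

For the upper bound, rescale so that $B=r=1$ and the rows of $U$ and of $V$ each have mean squared norm at most one. The rows of $A$ sum to zero, so Lemma 2.2 gives $G(h)=\langle A,F\rangle$ with $F_{ij}=f_i(u_i^Tv_j)$, where
$$f_i(t)=\frac1n\sum_q\big(h(t-u_i^Tv_q)-h(-u_i^Tv_q)\big).$$
Each $f_i$ is $1$-Lipschitz and vanishes at zero. Rows with $u_i=0$ vanish and need no approximation.

Let $J_0=\{j:\|v_j\|\le1\}$ and $J_b=\{j:4^{b-1}<\|v_j\|\le4^b\}$ for $b\ge1$. The proportions $\pi_b=|J_b|/n$ satisfy $\sum_b16^b\pi_b\le17$. For $l\ge0$, choose a polynomial $p_{i,b,l}$ of degree at most $2^l$ that approximates $x\mapsto f_i(4^b\|u_i\|x)$ on $[-1,1]$ within $C4^b\|u_i\|2^{-l}$. Put $p_{i,b,-1}=0$. Define
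$$P^{b,l}_{ij}=p_{i,b,l}\left(\frac{u_i^Tv_j}{4^b\|u_i\|}\right)\ \text{ for }j\in J_b,\qquad P^{b,l}_{ij}=0\ \text{ otherwise.}$$

The polynomial $p_{i,b,l}-p_{i,b,l-1}$ is bounded by $C4^b\|u_i\|2^{-l}$ on $[-1,1]$. We claim that
$$\|P^{b,l}-P^{b,l-1}\|_{\rm tr}\le C2^{-l}K(2^l),\qquad K(x)=\min\left\{\binom{x+k}k^{1/2},\,5^x\right\}.\tag{5}$$
Write $x=2^l$. The difference has rms norm at most $C4^b\sqrt{\pi_b}/x\le C/x$. On $J_b$ its rows are polynomials of degree at most $x$ in $v_j$, so its rank is at most $\binom{x+k}k$. This gives the first bound. For the second, expand into monomials and use $(y^Tz)^s=(y^{\otimes s})^Tz^{\otimes s}$. By (1) and Theorem 3.2, each monomial contributes at most $C(1+\sqrt2)^x/x$. There are $x+1\le2^x$ monomials, which proves (5).

For integers $1\le x\le D$ we have
$$K(x)\le5(x/D)^{3/2}K(D).\tag{6}$$
Indeed, $5^x/x^{3/2}$ increases on $[1,\infty)$. Also, in $\binom{x+k}k=\prod_{s=1}^k(1+x/s)$, the product of the first three factors lies between $x^3/6$ and $4x^3$, and the other factors increase with $x$.

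Fix $D=2^T$ with $T\ge0$, and let $P=\sum_{b\le T}P^{b,T-b}$. By (5) and (6),
$$\|P\|_{\rm tr}\le C\frac{K(D)}D\sum_{b=0}^T\sum_{l=0}^{T-b}2^{(l-T)/2}\le C\frac{K(D)}D.$$
For $j\in J_b$, the error $|F_{ij}-P_{ij}|$ is at most $Q_{ij}=C\|u_i\|4^b\min\{1,2^b/D\}$. The matrix $Q$ has rank at most one, $\|Q\|_{\rm tr}\le C$ and $\bar Q\le C/D$. Moreover $K(D)/D\ge c$, by (6) with $x=1$. Lemma 3.1 now gives
$$|G(h)|\le C\,\frac{1+\varepsilon K(D)}D.$$

If $k\le\ln(1/\varepsilon)$, put $x=k\varepsilon^{-2/k}/(2e)\ge k$ and let $D$ be the largest power of two not exceeding $x$. Then $\binom{D+k}k\le(2ex/k)^k=\varepsilon^{-2}$, so $|G(h)|\le C/x$. Otherwise, let $D$ be the largest power of two not exceeding $\max\{1,\frac12\ln(1/\varepsilon)\}$. Then $\varepsilon5^D\le5$, so $|G(h)|\le C/\ln(1/\varepsilon)$. Lemma 2.1 completes the proof. ∎

In particular, the best replacement for (2) that covers all symmetric Lipschitz losses and does not mention $k$ has order $Br/\ln(1/\sigma)$.

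### 3.3 The Sigmoid Loss

The extremal loss in Theorem 3.3 oscillates and depends on $\varepsilon$. One might therefore hope that (2) survives for the sigmoid. Up to a constant it does for $k\le3$, but it fails for $k\ge5$. We use the expansion of a kernel into spherical harmonics.

**Theorem 3.4** (see [7, Chapter 2]). *Let $k\ge3$. Let $P_l$ be the orthogonal polynomials for the probability measure on $[-1,1]$ with density proportional to $(1-t^2)^{(k-3)/2}$, normalised by $P_l(1)=1$. Their squared norms are $1/d_l$, where $d_l\le C_k(l+1)^{k-2}$. There are maps $Y_l$ from unit vectors of $\mathbb R^k$ to unit vectors of $\mathbb R^{d_l}$ such that $P_l(x^Ty)=Y_l(x)^TY_l(y)$.*

**Lemma 3.4.** *Let $g$ be odd, real on $\mathbb R$ and holomorphic near the strip $|\operatorname{Im}z|\le1/20$, with $|g'(z)|\le e^{-|z|/20}$ on that strip. Let $k\ge3$ and $M>0$. For unit vectors $x_i,y_j\in\mathbb R^k$, the matrix $H_{ij}=g(Mx_i^Ty_j)$ satisfies*
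$$\|H\|_{\rm tr}\le C_k\min\{1,M\}(1+M)^{(k-2)/2}.$$

*Proof.* Write $g(M\cos\phi)=\sum_{l\ge1}\alpha_l\cos l\phi$, and put $\eta=1/(40(1+M))$. The derivative in $\phi$ is holomorphic for $|\operatorname{Im}\phi|\le\eta$, where its modulus is at most $2M\exp(-M|\cos\operatorname{Re}\phi|/20)$. The integral of this bound over a period is at most $C\min\{1,M\}$. Shifting the contour gives
$$|\alpha_l|\le C\min\{1,M\}\,e^{-\eta l}/l.$$

The measure in Theorem 3.4 is at most $C_k$ times the law of $\cos\phi$ for uniform $\phi$. In its $L^2$ norm, $g(Mt)$ is therefore within $C_k\min\{1,M\}D^{-1/2}e^{-\eta D}$ of a polynomial of degree less than $D$. Expand $g(Mt)=\sum_l\gamma_lP_l(t)$, where $\gamma_0=0$ by oddness. Cauchy–Schwarz gives
$$\sum_{D\le l<2D}|\gamma_l|\le\Big(\sum_{l<2D}d_l\Big)^{1/2}\Big(\sum_{l\ge D}\frac{\gamma_l^2}{d_l}\Big)^{1/2}\le C_k\min\{1,M\}D^{(k-2)/2}e^{-\eta D}.$$
Summing over $D=1,2,4,\dots$ bounds $\sum_l|\gamma_l|$ by the stated quantity. In particular the expansion converges uniformly. Each matrix $(P_l(x_i^Ty_j))_{ij}$ has $\|\cdot\|_{\rm tr}\le1$ by (1), and the result follows. ∎

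**Theorem 3.5.** *Let $L$ be the sigmoid loss, $\rho=\beta r/2\ge1$ and $0<\varepsilon\le1/e$. If $\sigma(X)\le\varepsilon$, then*
$$\hat R_X(L,k,r)\le C_k\cdot\begin{cases}\rho\varepsilon&k\le3,\\ \rho\varepsilon\ln(\rho/\varepsilon)&k=4,\\ \rho^2(\varepsilon/\rho)^{6/(k+2)}&k\ge5.\end{cases}$$
*Conversely, if also $\rho\le\varepsilon^{-2/k}$, then some $X$ with $\sigma(X)\le\varepsilon$ has*
$$\hat R_X(L,k,r)\ge c\max\big\{\varepsilon,\ k^{-5/2}\rho^2(\varepsilon/\rho)^{6/(k+2)}\big\}.$$

*Proof.* By Lemma 2.1, $\hat R_X$ is the supremum of $G(\tanh)$ over $r(U,V)\le\rho$. Put $M_0=(\rho/\varepsilon)^{2/(k+2)}\ge1$, so that
$$\rho^2(\varepsilon/\rho)^{6/(k+2)}=\rho^2M_0^{-3}=\rho\varepsilon M_0^{(k-4)/2}.$$

If $\rho\le\varepsilon^{-2/k}$, then $\rho\le M_0$. Theorem 2.1 with $M=M_0$ and $\sqrt\mu=\rho/(kM_0)$ gives the second lower bound. The rank-one example in Theorem 3.1 gives the first.

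For the upper bound we may assume $k\ge3$. Denote the claimed bound by $f(\rho)$. It suffices to prove
$$|\langle A,\tanh(UW^T)\rangle|\le f(\rho)\quad\text{whenever }\rho\ge1\text{ and }r(U,W)\le\rho.\tag{7}$$
To see this, take $w_j=v_j-v_q$ in Lemma 2.2 and put $\rho_q=\max\{1,r(U,W)\}$. The mean of $\rho_q^2$ over $q$ is at most $3\rho^2$. Since $f$ increases and $f(\rho)/\rho^2$ decreases, $f(\rho_q)\le f(\rho)(1+\rho_q^2/\rho^2)$. The mean of the right side is at most $4f(\rho)$.

*Separating lengths from directions.* For real $z$, the function $\zeta\mapsto\tanh(e^\zeta z)$ is holomorphic on $|\zeta|<\pi/2$. Hence
$$\tanh(e^\zeta z)=\sum_{l\ge0}\zeta^lg_l(z)\quad(|\zeta|\le1),\qquad g_l(z)=\frac1{2\pi i}\oint_{|\zeta|=5/4}\frac{\tanh(e^\zeta z)}{\zeta^{l+1}}\,d\zeta.\tag{8}$$
If $|\zeta|=5/4$ and $|\operatorname{Im}z|\le1/20$, then $e^\zeta z$ is within $1/4$ of the double sector $|\arg(\pm y)|\le5/4$. The poles of $\tanh$ are at distance greater than $0.49$ from that sector. Also $|\operatorname{Re}(e^\zeta z)|\ge0.09|\operatorname{Re}z|-1/4$. Thus each $g_l$ is odd, real on $\mathbb R$ and holomorphic near the strip, where
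$$|g_l'(z)|\le C(4/5)^le^{-|z|/20}.\tag{9}$$

*Blocks.* Zero vectors contribute nothing to (7). Group the other users by the nearest integer $b$ to $\ln\|u_i\|$, and the other items by the nearest integer $b'$ to $\ln\|w_j\|$. Block $(b,b')$ has scale $M=e^{b+b'}$ and contains a proportion $\mu$ of all entries. By Cauchy–Schwarz, the blocks of any one scale satisfy
$$\sum\sqrt\mu\le\min\{1,e\rho/M\}.\tag{10}$$
Let $A'$ and $H'$ be the restrictions of $A$ and $\tanh(UW^T)$ to a block, with norms and inner product normalised by the size of the block. Then $\|A'\|_{\rm op}\le\varepsilon/\sqrt\mu$, and the block contributes $\mu\langle A',H'\rangle$. We estimate this in two ways.

First, write $u_i^Tw_j=e^{\zeta_i+\zeta_j'}Mx_i^Ty_j$, with unit vectors $x_i,y_j$ and $|\zeta_i|,|\zeta'_j|\le1/2$. By the binomial theorem, entrywise multiplication by $(\zeta_i+\zeta_j')^l$ does not increase the trace norm. So (8), (9) and Lemma 3.4 give
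$$\mu|\langle A',H'\rangle|\le C_k\,\varepsilon\sqrt\mu\,\min\{1,M\}(1+M)^{(k-2)/2}.\tag{11}$$

Second, split the rows of the block into at most $C_k$ classes. Within a class, the $u_i$ lie in one closed orthant, with sign vector $s$, and $\|u_i\|_1=Re^{\zeta_i}$ for a common $R$ and $|\zeta_i|\le1$. Put $\tilde u_i=u_i/\|u_i\|_1$, so that $\tilde u_i^Ts=1$. Oddness gives $g_l(z)=\frac12\int g_l'(t)\operatorname{sign}(z-t)\,dt$ for real $z$. Therefore
$$H'_{ij}=\sum_l\frac{\zeta_i^l}2\int_{\mathbb R}g_l'(t)\operatorname{sign}\big(\tilde u_i^T(Rw_j-ts)\big)\,dt.$$
Absorb $\zeta_i^l$ and the indicator of the class into the rows of $A'$. This preserves one-sidedness and does not increase the spectral norm. Lemma 3.3 and (9) give
$$\mu|\langle A',H'\rangle|\le C_k\big(\mu^{1-1/k}\varepsilon^{2/k}+\varepsilon\sqrt\mu\big).\tag{12}$$

*Summation.* By (10) and (11), the scales $M<1$ contribute at most $C_k\varepsilon$. The scales $1\le M\le M_0$ contribute at most $C_k\rho\varepsilon\sum_M M^{(k-4)/2}$, where $M$ runs over powers of $e$ in that range. For $M>M_0$, use (10), (12) and $\sum\mu^{1-1/k}\le(\sum\sqrt\mu)^{2-2/k}$. These scales contribute at most
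$$C_k\big((\rho/M_0)^{2-2/k}\varepsilon^{2/k}+\rho\varepsilon\big)=C_k\,\rho\varepsilon\big(M_0^{(k-4)/2}+1\big).$$
The sum over $1\le M\le M_0$ is $O(1)$ for $k=3$, $O(\ln(\rho/\varepsilon))$ for $k=4$ and $O(M_0^{(k-4)/2})$ for $k\ge5$. This proves (7). ∎

Taking $\rho=1$ and $k=\lfloor\ln(1/\varepsilon)\rfloor$ gives $\hat R_X\ge c\,(\ln(1/\varepsilon))^{-5/2}$. So even for the sigmoid, no bound that is free of $k$ can decay like a power of $\sigma$.

### 3.4 Regularisation and Generalisation Bounds

With uniform item distributions and the identity weighting, Optimisation (3) of [1] minimises
$$G(L)+\frac\lambda2\Big(\frac1m\|U\|_F^2+\frac1n\|V\|_F^2\Big).\tag{13}$$
For a convex loss, $\sigma$ decides whether this returns anything other than constant scores. Theorem 3.1 then says how much can be missed.

**Corollary 3.1.** *Let $L$ be convex and differentiable with $L'(0)<0$. Let $k\ge3$ and $0<\varepsilon=\lambda/|L'(0)|\le1/e$. If the origin minimises (13), then no rank-$k$ factorisation has AUC above $\frac12+Ck^2\varepsilon^{2/k}$. Conversely, there are ratings on which the origin is the only stationary point of (13), for any number of factors, while some rank-$k$ factorisation has AUC at least $\frac12+ck^{-1/2}\varepsilon^{2/k}$.*

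*Proof.* Let $U$ and $V$ be $t$ times the leading singular vectors of $A$, each normalised to unit mean square. Then (13) equals $L(0)+t^2(\lambda-|L'(0)|\sigma)+o(t^2)$. If the origin is a minimiser, it follows that $\sigma\le\varepsilon$, and Theorem 3.1 applies.

The periodic ratings in that theorem have $\sigma<\varepsilon$. Let $\Pi\ge\lambda r(U,V)$ be the penalty at a stationary point. Differentiating along $(tU,tV)$ at $t=1$ gives $G(x\mapsto xL'(x))+\Pi=0$. Convexity gives $xL'(x)\ge xL'(0)$. Hence
$$\Pi\le|L'(0)|\langle A,UV^T\rangle\le(\sigma/\varepsilon)\Pi,$$
and so $\Pi=0$. ∎

Thus, in this range of $\lambda$, a guarantee of coming within $\eta$ of the best rank-$k$ AUC on all data requires $\lambda\le|L'(0)|(C\sqrt k\,\eta)^{k/2}$.

We turn lastly to generalisation. For a symmetric loss, Lemma 2.1 shows that the training loss plus $\hat R_X$ is never below $L(0)$. That sum therefore cannot certify an improvement on constant scores. A spectral guarantee can instead be obtained by comparing the observed ratings with the complete ones.

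**Corollary 3.2.** *Let $k\ge3$ and $0<\varepsilon\le1/e$. Let $X$ have row densities at most $1/2$, and let $X^*$, of the same size, have row densities at least $\theta^*$. If their centred matrices satisfy $\|A-A^*\|_{\rm op}\le\varepsilon$, then all factors with $k$ columns satisfy*
$$|\mathrm{AUC}_X(U,V)-\mathrm{AUC}_{X^*}(U,V)|\le Ck^2(\theta^*)^{2/k-1}\varepsilon^{2/k}.$$
*For $\theta^*=1/3$ there are such matrices, with $X\le X^*$ entrywise, and factors for which the difference is at least $ck^{-1/2}\varepsilon^{2/k}$.*

*Proof.* The entries of $A-A^*$ are at least $-2-1/\theta^*$, so $\theta^*(A-A^*)/2$ is one-sided. Lemmas 2.2 and 3.3 give the upper bound.

For the example, take periodic ratings with $\theta\le1/4$, $\mu=1$ and $M=\varepsilon^{-2/k}$. Generate $X_{ij}$ by comparing an independent uniform variable with the probability (3), which is below $1/2$. Generate $X^*_{ij}$ by comparing the same variable with $1/2$. Then $X\le X^*$. Lemma 2.3 with the zero kernel shows that the row densities of $X^*$ tend to $1/2$, that $\|A^*\|_{\rm op}\to0$ and that $\mathrm{AUC}_{X^*}(U,V)\to1/2$. Theorem 2.1 completes the proof. ∎

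## 4 Related Work

The statistic $\sigma$, the complexity $\hat R_X$ and the objective (13) come from [1]. Symmetric losses for AUC have been studied in connection with label noise [8]. Spectral guarantees for fixed observation patterns are known in matrix completion [9, 10]. There the squared error for matrices of bounded max-norm is linear in the spectral error of the pattern. Corollary 3.2 shows that the AUC of rank-$k$ scores behaves differently.

The spectral norm is also the classical obstruction to representing signs exactly in low rank. Forster [11] proved that a sign matrix $S$ has sign-rank at least $1/\|S\|_{\rm op}$, and Alon, Moran and Yehudayoff [12] gave a version for regular graphs. Allowing errors changes the picture. Building on Alman and Williams [13], Bindua, Hatami, Karimi and Robere [14] show that Hadamard matrices have subpolynomial approximate sign-rank. They also prove a spectral lower bound at constant error. We study the complementary regime of small advantage, and find the exact exponent at each rank. Over a fixed prime field, Alman and Liang [15] bound the analogous advantage by $C^k\|S\|_{\rm op}$. Our examples with $\theta=1/2$ exclude such a linear bound for signs of real matrices of rank $k\ge2$.

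Geometric partitions were combined with expander mixing by Fox, Gromov, Lafforgue, Naor and Pach [16]. Partitions of optimal size for semialgebraic relations are due to Tidor and Yu [17]. Using a single scale in Lemma 3.3 gives only the exponent $2/(k+1)$. Chaining over scales is borrowed from discrepancy theory, where Matoušek's upper bound for half-spaces [18] matches Alexander's lower bound [19]. The near-orthogonality of periodic ridge functions under Gaussian measures is familiar from hardness results for learning [20].

These ingredients are not new. To our knowledge, the matching bounds of Theorems 3.1, 3.3 and 3.5 are, as is their validity at every sparsity and with only Frobenius control of the factors.

## 5 Conclusion

The spectral norm of the centred ratings does control the AUC of a matrix factorisation, but for $k\ge3$ only through its power $2/k$. For symmetric Lipschitz losses, removing the dependence on rank leaves an inverse logarithm. For the sigmoid, linear control holds up to three factors and fails from five onwards. These are worst-case statements, and we make no claim about how often real ratings resemble the extremal ones.

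Three gaps remain. The bounds of Theorem 3.1 differ by a factor of order $k^{5/2}$. The sigmoid bounds at $k=4$ differ by a logarithm. For the sigmoid with unrestricted rank and fixed $\beta r\ge2$, we place the worst-case complexity only between the orders $(\ln(1/\varepsilon))^{-5/2}$ and $(\ln(1/\varepsilon))^{-1}$.
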